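\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\NatI}{\mathbb{N}_\infty}
\newcommand{\Prop}{\mathit{AP}}
\newcommand{\PU}{P_U}
\newcommand{\PL}{P_L}
\newcommand{\Def}{\stackrel{\mathrm{def}}{=}}
\newcommand{\HS}{\mathsf{HS}}
\newcommand{\PHS}{\mathsf{PHS}}
\newcommand{\LTL}{\mathsf{LTL}}
\newcommand{\PLTL}{\mathsf{PLTL}}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\PFO}{\mathsf{PFO}}
\newcommand{\AB}{\mathsf{AB}}
\newcommand{\ABB}{\mathsf{AB\overline{B}}}
\newcommand{\PAB}{\mathsf{P}(\AB)}
\newcommand{\PABB}{\mathsf{P}(\ABB)}
\newcommand{\PD}{\mathsf{PD}(\ABB)}
\newcommand{\dm}[1]{\langle\mathrm{#1}\rangle}
\newcommand{\bx}[1]{[\mathrm{#1}]}
\newcommand{\Ab}{\overline{A}}
\newcommand{\Bb}{\overline{B}}
\newcommand{\Eb}{\overline{E}}
\newcommand{\rt}{\mathit{right}}
\newcommand{\lt}{\mathit{left}}
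\newcommand{\Next}{\mathsf{X}}
\newcommand{\Yest}{\mathsf{Y}}
\newcommand{\Until}{\mathbin{\mathsf{U}}}
\newcommand{\Since}{\mathbin{\mathsf{S}}}
\newcommand{\Ev}{\mathsf{F}}
\newcommand{\Alw}{\mathsf{G}}
\newcommand{\Win}{\mathsf{W}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\prv}{\mathsf{prev}}
\newcommand{\add}{\mathsf{add}}
\newcommand{\sbt}{\mathsf{sub}}
\newcommand{\skp}{\mathsf{skip}}
\newcommand{\lst}{\mathsf{last}}
\newcommand{\stay}{\mathit{stay}}
\newcommand{\rise}{\mathit{rise}}
\newcommand{\first}{\mathit{first}}
\newcommand{\fit}{\mathit{fit}}
\newcommand{\Short}{\mathit{short}}
\newcommand{\Long}{\mathit{long}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\WF}{\mathcal{W}^{\rightarrow}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Ku}{\mathcal{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

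\title{Kamp's Theorem for Parametric Time Bounds:\\ Points versus Intervals over Infinite Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parametric temporal logics replace the constants of timing constraints by parameters. To keep verification decidable, each parameter is given a fixed polarity, upward or downward. We ask which of these logics satisfy an analogue of Kamp's theorem over infinite words. The yardstick is first-order logic with parametric distance constraints under the same polarity restriction ($\PFO$), and a single translation has to work for all parameter valuations. We show that the parametric interval temporal logic $\PHS$ of Bozzelli and Peron is expressively complete for $\PFO$ if and only if all the parameters have the same polarity, in which case its fragment $\PAB$ is already complete. For arbitrary polarities, we obtain a complete interval logic by constraining differences of lengths instead of lengths. Its satisfiability and model checking problems are \textsc{Expspace}-complete. In contrast, as soon as there is one parameter, no point-based logic with finitely many $\PFO$-definable modalities is complete. In particular, $\PAB$ is strictly more expressive than parametric $\LTL$, which answers a question of Bozzelli and Peron.
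\end{abstract}

\section{Introduction}

\textbf{Points and intervals.} Kamp's theorem states that linear-time temporal logic has the expressive power of first-order logic ($\FO$) over words~\cite{Kamp}. Future modalities suffice for sentences~\cite{GPSS}. The theorem explains why $\LTL$ is a canonical specification language: no further $\FO$-definable modality can strengthen it. It also limits what can be gained by reasoning about intervals. When Halpern and Shoham's interval logic $\HS$~\cite{HS} is interpreted over traces, with a proposition true on an interval exactly when it is true at all its points, it defines the same languages as $\LTL$~\cite{BMMPS}. In this qualitative setting, intervals provide succinctness but no new properties.\medskip

\noindent\textbf{Parametric temporal logics.} In parametric $\LTL$ ($\PLTL$)~\cite{AELP} and Prompt $\LTL$~\cite{KPV}, time bounds are parameters, and one asks whether some valuation of the parameters makes a specification true. Each parameter is either \emph{upward} (increasing it weakens the specification) or \emph{downward} (decreasing it does). Verification becomes undecidable if a parameter may be used in both ways~\cite{AELP}. Bozzelli and Peron~\cite{BP} introduced the corresponding extension $\PHS$ of $\HS$, whose modalities compare the length of the selected interval with a parameter. They proved that $\PHS$ is decidable, and that its fragment $\PABB$ is \textsc{Expspace}-complete and subsumes $\PLTL$. They left open whether $\PABB$, or even full $\PHS$, is more expressive than $\PLTL$.

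Behind this question lies a more basic one: \emph{is there a Kamp theorem for parametric time bounds, and which logic satisfies it?} The natural yardstick is $\FO$ extended with positive occurrences of the atoms $y<x+u$ and $x+\ell\leq y$, where $u$ is upward and $\ell$ is downward. We call this logic $\PFO$. For each fixed valuation, a $\PFO$ sentence is an $\FO$ sentence, so Kamp's theorem applies to it. The problem is to find \emph{one} temporal formula that works for \emph{all} valuations and respects the polarities.\medskip

\noindent\textbf{Expressive completeness for quantitative logics.} Kamp theorems are known for metric temporal logic and its extensions over the reals~\cite{HOW,Hunter} and over timed words~\cite{HoOW}. They concern fixed constants, and their target logics use exact distances, which the polarity restriction excludes. Hirshfeld and Rabinovich~\cite{HR} proved that the counting modalities form a strict hierarchy, and that over the whole real line no finite set of modalities definable from the order and the function $+1$ expresses all of them. Ho et al.~\cite{HKMMP} proved that freeze logic with one-sided constraints is equivalent over timed words to metric interval temporal logic with past and Pnueli modalities. A Pnueli modality asks for a given sequence of events inside a time window. Their result compares two temporal logics with fixed constants.

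Fortin~\cite{Fortin}, generalizing~\cite{BFG}, translated $\FO$ over linear orders with monotone binary relations into star-free propositional dynamic logic. This applies to the relations $y<x+u$, but the target logic has negation, converse, composition and loop tests. Finally, Kamp theorems that preserve positivity are known for unary predicates over finite words~\cite{KM}, and for cost logics up to the equivalence of cost functions~\cite{KVB}.\medskip

\noindent\textbf{Our contribution.} We prove the following results over infinite words. Equivalence always means equivalence under every parameter valuation.
\begin{itemize}
\item If all the parameters have the same polarity, then $\PFO$, $\PHS$ and the fragment $\PAB$ for the relations \emph{meets} and \emph{started-by} are equally expressive (Theorem~\ref{thm:one}). A single parameterized modality suffices.
\item If both polarities are present, then $\PHS$ is strictly weaker than $\PFO$ (Theorem~\ref{thm:mixed}).
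\item For arbitrary polarities, $\PFO$ is captured by a logic $\PD$ whose parameters bound the \emph{change} in length caused by a modality. Satisfiability and model checking for $\PD$ are \textsc{Expspace}-complete (Theorem~\ref{thm:both}). Constraints of this kind, with constants, were introduced in~\cite{BPdiff}.
\item If there is at least one parameter, then no point-based logic with finitely many $\PFO$-definable modalities, past or future, subsumes $\PAB$ (Theorem~\ref{thm:points}). In particular, $\PAB$ is strictly more expressive than $\PLTL$.
\end{itemize}
Thus parameters break the equivalence between points and intervals. Finitely many interval modalities capture $\PFO$, while finitely many point modalities do not.

The completeness results rest on a quantifier elimination for $\PFO$ that preserves polarities. Its basic step is the interval-intersection argument used in~\cite{BFG,Fortin}. That step generates cyclic constraints, which may wander arbitrarily far into the past. The main new idea is to cut each cycle into single steps and to eliminate the resulting variables from right to left. The cycle then closes again at its leftmost point, where it is a property of the future. When all the parameters are upward, a greedy argument reduces such properties to Pnueli modalities. The proof of Theorem~\ref{thm:points} combines this analysis with the counting properties and periodic models of~\cite{HR}.

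\section{Preliminaries}\label{sec:prelim}

We write $\Nat$ for the set of natural numbers and $\NatI$ for $\Nat\cup\{\infty\}$. Let $\Prop$ be a finite non-empty set of propositions. A \emph{trace} is an infinite word $w=w(0)w(1)\cdots$ over $2^{\Prop}$, and its \emph{positions} are the elements of $\Nat$. An \emph{interval} is a set $[x,y]$ of consecutive positions with $x\leq y$. Its length is $|[x,y]|=y-x+1$. A \emph{Kripke structure} is a finite directed graph with an initial state and a labelling of the states by subsets of $\Prop$. Its traces are the labels of the infinite paths from the initial state.

Let $\PU$ and $\PL$ be disjoint finite sets of \emph{upward} parameters $u$ and \emph{downward} parameters $\ell$. A \emph{valuation} $\alpha$ maps each parameter to a positive integer.

\subsection{The logics $\PHS$ and $\PLTL$}

We use the definitions of~\cite{BP}. An interval $[x,y]$ is related to an interval $[x',y']$ by
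\[
\begin{array}{lll}
A \text{ if } x'=y, & B \text{ if } x'=x \text{ and } y'<y, & E \text{ if } x<x' \text{ and } y'=y,\\
L \text{ if } y<x', & D \text{ if } x<x' \text{ and } y'<y, & O \text{ if } x<x'<y<y'.
\end{array}
\]
The inverse of a relation $X$ is written $\overline{X}$, and $\Bb_w$, $\Eb_w$ are the reflexive closures of $\Bb$, $\Eb$. With $X$ ranging over all these relations, ${\prec}\in\{<,\leq\}$ and ${\succ}\in\{>,\geq\}$, the formulas of $\PHS$ are
\[
\varphi::=\top\mid p\mid\neg p\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\dm{X}\varphi\mid\bx{X}\varphi\mid\dm{X}_{\prec u}\varphi\mid\dm{X}_{\succ\ell}\varphi\mid\bx{X}_{\prec\ell}\varphi\mid\bx{X}_{\succ u}\varphi .
\]
They are evaluated at an interval $I$ of a trace $w$ under a valuation $\alpha$. A proposition $p$ holds at $I$ if $p\in w(z)$ for all $z\in I$. The modalities $\dm{X}$ and $\bx{X}$ quantify existentially and universally over the intervals $J$ to which $I$ is related by $X$. A subscript restricts the length of $J$: for instance, $\leq u$ requires $|J|\leq\alpha(u)$. We write $(w,\alpha)\models\varphi$ if $\varphi$ holds at $[0,0]$.

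The fragments $\PAB$ and $\PABB$ use only the indicated relations, and $\AB$ and $\ABB$ are their parameter-free parts. We negate parameter-free formulas freely and write $\bot$ for $\neg\top$. The formulas
\[
\rt(\varphi)\Def\dm{A}(\bx{B}\bot\wedge\varphi),\qquad \lt(\varphi)\Def\dm{\Ab}(\bx{B}\bot\wedge\varphi)
\]
evaluate $\varphi$ at the right and at the left endpoint of the current interval, seen as a singleton.

The logic $\PLTL$ is built from literals by $\vee$, $\wedge$, the $\LTL$ modalities $\Next$, $\Until$, $\Alw$, and the modalities $\Ev_{\leq u}$ and $\Alw_{\leq\ell}$. At position $x$, the last two quantify existentially over $[x,x+\alpha(u)]$ and universally over $[x,x+\alpha(\ell)]$, respectively. $\PLTL$ is subsumed by $\PAB$~\cite[Proposition~3]{BP}.

The \emph{satisfiability problem} asks whether $(w,\alpha)\models\varphi$ for some $w$ and $\alpha$. The \emph{model checking problem} asks whether there is $\alpha$ such that $(w,\alpha)\models\varphi$ for all the traces $w$ of a given Kripke structure. Both problems are in \textsc{Expspace} for $\PABB$ and are \textsc{Expspace}-hard for $\ABB$~\cite[Theorems~2 and~3, Corollary~1]{BP}.

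\section{Parametric First-Order Logic}\label{sec:PFO}

In this section, we define $\PFO$ and give a sufficient condition for a temporal logic to capture it.\medskip

\noindent\textbf{Syntax and semantics of $\PFO$.} The formulas of $\PFO$ are
\[
\varphi::=p(x)\mid\neg p(x)\mid x\leq y\mid x<y\mid y<x+u\mid x+\ell\leq y\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\exists x\,\varphi\mid\forall x\,\varphi ,
\]
where $u\in\PU$ and $\ell\in\PL$. Variables range over positions, and parameters are interpreted by a valuation. Two formulas are \emph{equivalent} ($\equiv$) if they agree for all traces, valuations and values of the free variables. When a temporal formula is compared with a sentence, it is evaluated at $0$ or at $[0,0]$. A logic is \emph{expressively complete} if every $\PFO$ sentence is equivalent to one of its formulas.

For an interval $I=[x,y]$, the two parametric atoms say $|I|\leq u$ and $|I|>\ell$. The remaining comparisons are obtained from
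\begin{equation}\label{eq:strict}
|I|<u\iff\dm{\Bb}(\text{length}\leq u)\text{ holds at }I,\qquad
|I|\geq\ell\iff\bx{\Bb}(\text{length}>\ell)\text{ holds at }I .
\end{equation}
Hence, by writing out their semantics, $\PHS$ and $\PLTL$ translate into $\PFO$. Pushing a negation down to the atoms turns a formula of $\PFO$, $\PHS$ or $\PAB$ into a formula of the same logic with the roles of $\PU$ and $\PL$ exchanged. We refer to this as \emph{duality}.

\subsection{Walks}

A \emph{test} is a $\PFO$ formula $\theta(x)$ with at most one free variable. Tests are considered up to equivalence. The tests $\Ev\theta$ and $\Alw\theta$ say that $\theta$ holds at some, respectively every, position $\geq x$. Given a trace and a valuation $\alpha$, the following \emph{steps} denote maps from $\NatI$ to $\NatI$, where $\inf\emptyset=\infty$ and $\sup\emptyset=0$:
\[
\begin{array}{ll}
\nxt(c)=c+1, & \prv(c)=\max(c-1,0),\\[2pt]
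\add_u(c)=c+\alpha(u)-1, & \sbt_\ell(c)=\max(c-\alpha(\ell),0),\\[2pt]
\skp_\theta(c)=\inf\{z\in\Nat: z\geq c,\ \neg\theta(z)\},\qquad & \lst_\theta(c)=\sup\{z\in\Nat: z\leq c,\ \theta(z)\}.
\end{array}
\]
The steps $g$ in the left column satisfy $g(c)\geq c$ and are called \emph{forward}.

Let $\TT$ be a set of tests. A \emph{walk over $\TT$} is a possibly empty sequence $f=g_n\cdots g_1$ of steps whose tests are in $\TT$. It denotes their composition, with $g_1$ applied first. Its \emph{heads} are the walks $g_k\cdots g_1$ and its \emph{tails} are the walks $g_n\cdots g_k$, for $1\leq k\leq n$. A head or tail is \emph{proper} if it has fewer than $n$ steps. Every step, and therefore every walk $f$, is monotone and \emph{continuous}, that is, $f(\infty)=\sup_{z\in\Nat}f(z)$.

For a non-empty walk $f$ and a position $z$, we consider two properties:
\[
\stay_f(z):\ h(z)\geq z\text{ for all heads $h$ of $f$};\qquad
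\rise_f(z):\ h(z)>z\text{ for all heads $h$ of $f$}.
\]

\begin{lemma}\label{lem:tails}
Let $f$ be a walk and $z\in\Nat$. Some tail $h$ of $f$ satisfies $h(z)>z$ if and only if some tail $h$ of $f$ satisfies $\rise_h(z)$.
\end{lemma}
\begin{proof}
Clearly $\rise_h(z)$ implies $h(z)>z$. Conversely, let $h$ be a shortest tail with $h(z)>z$, and write $h=h_2h_1$ with $h_1$ a proper head of $h$. If $h_1(z)\leq z$, then $h_2(z)\geq h(z)>z$, although $h_2$ is a shorter tail. Hence $\rise_h(z)$ holds.
\end{proof}

A set $\TT$ of tests is \emph{closed} if
\begin{enumerate}
\item it contains the tests $p(x)$ and $\neg p(x)$, and is closed under $\vee$, $\wedge$, $\Ev$ and $\Alw$;
\item for each non-empty walk $f$ over $\TT$, it contains a test expressing $\rise_f$, and a test that agrees with $\stay_f$ at all positions $z\geq1$.
\end{enumerate}
The tests in the second condition must not depend on the trace or the valuation.

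\subsection{Quantifier elimination}

Fix a closed set $\TT$. In this subsection all tests are in $\TT$ and all walks are over $\TT$.

A \emph{term} $t$ is an expression $f(v)$, where $f$ is a walk and $v$ is a variable or the constant $0$. In particular, $\infty=\skp_\top(0)$ is a term. An \emph{atom} has the form $\theta(v)$ or $v\leq t$. A \emph{co-atom} has the form $\neg\theta(v)$, $t\leq v$ or $t<\infty$. Here $v$ is a variable or $0$, and in an inequality it may also be the constant $1$. A \emph{normal formula} is built from atoms by $\vee$ and $\wedge$.

Variables take finite values, whereas terms may be infinite. For every step $g$, the following equivalences follow from the definitions, monotonicity and continuity:
\begin{align}
v<t&\;\equiv\; v\leq\prv(t)\wedge 1\leq t,\label{eq:lt}\\
\exists z\,(z\leq t\wedge\theta(z))&\;\equiv\; 1\leq\skp_\theta\,\lst_\theta(t),\label{eq:some}\\
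v\leq g(t)&\;\equiv\;\exists z\,(z\leq t\wedge v\leq g(z)),\label{eq:cutE}\\
g(t)\leq v&\;\equiv\; g(\infty)\leq v\ \vee\ \exists z\,(t\leq z\wedge g(z)\leq v).\label{eq:cutA}
\end{align}

\begin{lemma}\label{lem:neg}
The negation of an atom is equivalent to a co-atom. The negation of a co-atom is equivalent to a normal formula.
\end{lemma}
\begin{proof}
The negation of $v\leq t$ is $\nxt(t)\leq v$, and the negation of $t\leq v$ is given by~\eqref{eq:lt}. It remains to express $t=\infty$, which we do by induction on the number of steps in $t$. If there are none, the condition is false. For $g\in\{\nxt,\prv,\add_u,\sbt_\ell\}$, we have $g(t)=\infty$ iff $t=\infty$. Finally,
\begin{align*}
\lst_\theta(t)=\infty&\;\equiv\; t=\infty\wedge(\Alw\Ev\theta)(0),\\
\skp_\theta(t)=\infty&\;\equiv\; t=\infty\vee\exists z\,(z\leq t\wedge(\Alw\theta)(z)),
\end{align*}
and the last quantifier is removed by~\eqref{eq:some}.
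\end{proof}

The next lemma eliminates a variable that is never compared with a term containing it. It is a form, for monotone maps, of the elimination step of~\cite{BFG,Fortin}.

\begin{lemma}\label{lem:single}
Let $(t_a)_a$ be a non-empty finite family of terms and $(f_b)_b$ a finite family of walks. Let each $v_b$ be a variable, $0$ or $1$, and let each $\lhd_b$ be a condition ``${}\leq v_b$'' or ``${}<\infty$''. If $z$ occurs in no $t_a$ and no $v_b$, then
\begin{align}
\exists z\Bigl(\theta(z)\wedge\bigwedge_a z\leq t_a\wedge\bigwedge_b v_b\leq f_b(z)\Bigr)
&\equiv\bigwedge_a 1\leq\skp_\theta\,\lst_\theta(t_a)\wedge\bigwedge_{a,b}v_b\leq f_b\,\lst_\theta(t_a),\label{eq:E}\\
\exists z\Bigl(\neg\theta(z)\wedge\bigwedge_a t_a\leq z\wedge\bigwedge_b f_b(z)\lhd_b\Bigr)
&\equiv\bigwedge_a\skp_\theta(t_a)<\infty\wedge\bigwedge_{a,b}f_b\,\skp_\theta(t_a)\lhd_b .\label{eq:A}
\end{align}
\end{lemma}
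\begin{proof}
In~\eqref{eq:E}, a witness $z$ satisfies $z\leq\lst_\theta(t_a)$ for all $a$, so the right side follows from~\eqref{eq:some} and monotonicity. Conversely, assume the right side, and let $c=\lst_\theta(t_a)$ for the least $t_a$. If $c$ is finite, then $\theta(c)$ holds by~\eqref{eq:some}, and $c$ is a witness. Otherwise all the $t_a$ are infinite and $\theta$ holds infinitely often. By continuity, every large enough position satisfying $\theta$ is then a witness.

In~\eqref{eq:A}, a witness $z$ satisfies $\skp_\theta(t_a)\leq z$ for all $a$, which gives the right side. Conversely, if the right side holds, then $\skp_\theta(t_a)$ for the greatest $t_a$ is a witness.
\end{proof}

The family $(t_a)_a$ can always be made non-empty, by adding $z\leq\infty$ in~\eqref{eq:E} and $0\leq z$ in~\eqref{eq:A}.

Now consider an existentially quantified conjunction of atoms or of co-atoms. An inequality between $v$ and $f(v')$ is \emph{inner} if both $v$ and $v'$ are quantified variables. It is a \emph{loop} if moreover $v=v'$. Loops with an empty walk are true, and we discard them. Other loops are not covered by Lemma~\ref{lem:single}, and they need not be tests of $\TT$, since the walk may pass to the left of its starting point. The next two lemmas deal with this.

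\begin{lemma}\label{lem:exists}
If $\chi$ is a normal formula, then $\exists x\,\chi$ is equivalent to a normal formula.
\end{lemma}
\begin{proof}
We may assume that $\chi$ is a conjunction of atoms. By repeated use of~\eqref{eq:cutE}, we rewrite $\exists x\,\chi$ as $\exists Z\,\Phi$, where $Z$ is a set of variables and $\Phi$ is a conjunction of atoms in which every inner atom has at most one step.

An \emph{arrangement} consists of a set $Z_0\subseteq Z$ and an enumeration $z_1,\ldots,z_n$ of $Z\setminus Z_0$. A solution $s:Z\to\Nat$ of $\Phi$ \emph{fits} the arrangement if $s$ is $0$ on $Z_0$ and $1\leq s(z_1)\leq\cdots\leq s(z_n)$. Every solution fits some arrangement. For each arrangement we construct a conjunction $\Psi_0$ of atoms, without variables from $Z$, such that
\begin{itemize}
\item[(a)] $\Psi_0$ implies $\exists Z\,\Phi$;
\item[(b)] $\Psi_0$ holds whenever some solution of $\Phi$ fits the arrangement.
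\end{itemize}
The disjunction of these formulas over all arrangements proves the lemma.

Let $\Psi_n$ be $\Phi$ with $0$ substituted for the variables of $Z_0$. For $i=n,\ldots,1$ we proceed as follows. Let $\theta\in\TT$ be the conjunction of all $\theta'$ such that $\theta'(z_i)$ occurs in $\Psi_i$, and of the tests for $\stay_f$ for all loops $z_i\leq f(z_i)$ of $\Psi_i$. Let $\Psi_i'$ result from $\Psi_i$ by replacing these atoms with $\theta(z_i)$. Let $\Psi_{i-1}$ result from $\exists z_i\,\Psi'_i$ by~\eqref{eq:E}, keeping the atoms without $z_i$ unchanged.

A loop $z\leq f(z)$ always holds at $z=0$, and it follows from $\stay_f(z)$ at $z\geq1$. So $\Psi'_i$ implies $\Psi_i$, which gives (a).

For (b), let $s$ be a solution that fits. We show by downward induction on $i$ that $s$ satisfies $\Psi_i$ and, if $i\geq 1$, that
\begin{equation}\label{eq:invE}
h(s(v'))\geq s(z_i)\quad\text{for each inner atom $v\leq f(v')$ of $\Psi_i$ and each proper head $h$ of $f$.}
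\end{equation}
For $i=n$ there are no such heads. Assume both claims for $i$, and put $c=s(z_i)\geq1$. For a loop $z_i\leq f(z_i)$ of $\Psi_i$, we have $f(c)\geq c$, and so $\stay_f(c)$ holds by~\eqref{eq:invE}. Hence $\theta(c)$ holds, and $s$ satisfies $\Psi'_i$ and $\Psi_{i-1}$.

A new inner atom of $\Psi_{i-1}$ has the form $v\leq f_2\,\lst_\theta\,f_1(v')$, where $z_i\leq f_1(v')$ and $v\leq f_2(z_i)$ are inner atoms of $\Psi_i$. Follow this walk from $s(v')$. The proper heads of $f_1$ give values $\geq c$ by~\eqref{eq:invE}, and so does $f_1$ itself, since $s$ satisfies $\Psi_i$. The step $\lst_\theta$ then gives a value $\geq c$, because $\theta(c)$ holds. From there, each proper head $h$ of $f_2$ gives a value $\geq h(c)\geq c$. Since $c\geq s(z_{i-1})$, property~\eqref{eq:invE} for $i-1$ holds for both the new and the old inner atoms.
\end{proof}

\begin{lemma}\label{lem:forall}
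If $\chi$ is a normal formula, then $\forall x\,\chi$ is equivalent to a normal formula.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:neg}, it suffices to show that, for a conjunction $\chi'$ of co-atoms, $\exists x\,\chi'$ is equivalent to a disjunction of conjunctions of co-atoms. By~\eqref{eq:cutA}, it is a disjunction of formulas $\exists Z\,\Phi$, where $\Phi$ is a conjunction of co-atoms in which every inner co-atom has at most one step. This time an arrangement is an enumeration $z_1,\ldots,z_n$ of $Z$, and a solution $s$ fits it if $s(z_1)\leq\cdots\leq s(z_n)$. We construct a conjunction $\Psi_0$ of co-atoms with properties (a) and (b) above.

Let $\Psi_n=\Phi$. Given $\Psi_i$, let $\theta\in\TT$ be the disjunction of all $\theta'$ such that $\neg\theta'(z_i)$ occurs in $\Psi_i$, and of all $\rise_h$ such that $h$ is a tail of $f$ for some loop $f(z_i)\leq z_i$ of $\Psi_i$. Let $\Psi'_i$ result from $\Psi_i$ by replacing these co-atoms with $\neg\theta(z_i)$, and let $\Psi_{i-1}$ result from $\exists z_i\,\Psi'_i$ by~\eqref{eq:A}. By Lemma~\ref{lem:tails}, passing from $\Psi_i$ to $\Psi_i'$ strengthens each loop $f(z_i)\leq z_i$ to the condition that $h(z_i)\leq z_i$ for \emph{all} tails $h$ of $f$. This gives (a).

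For (b), let $s$ be a solution that fits. We show by downward induction that $s$ satisfies $\Psi_i$ and, if $i\geq1$, that
\begin{equation}\label{eq:invA}
h(s(z_i))\leq s(v)\quad\text{for each inner co-atom $f(v')\leq v$ of $\Psi_i$ and each proper tail $h$ of $f$.}
\end{equation}
For $i=n$ there are no such tails. Assume both claims for $i$, and put $c=s(z_i)$. For a loop $f(z_i)\leq z_i$, all the tails $h$ of $f$ then satisfy $h(c)\leq c$. So $\neg\theta(c)$ holds, and $s$ satisfies $\Psi_i'$ and $\Psi_{i-1}$.

A new inner co-atom has the form $f_2\,\skp_\theta\,f_1(v')\leq v$, where $f_1(v')\leq z_i$ and $f_2(z_i)\leq v$ are inner co-atoms of $\Psi_i$. Consider a proper tail of its walk. If it is a tail of $f_2$, it maps $c$ to a value $\leq s(v)$, either by~\eqref{eq:invA} or because $f_2(c)\leq s(v)$. Otherwise it is $f_2\,\skp_\theta\,h$, where $h$ is empty or a proper tail of $f_1$. Then $h(c)\leq c$ and $\skp_\theta(c)=c$, so it maps $c$ to a value $\leq f_2(c)\leq s(v)$. Since $s(z_{i-1})\leq c$, monotonicity gives~\eqref{eq:invA} for $i-1$, for both the new and the old inner co-atoms.
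\end{proof}

\begin{proposition}\label{prop:QE}
Let $\TT$ be a closed set of tests. Every $\PFO$ formula is equivalent to a normal formula with no additional free variables. Every $\PFO$ sentence is equivalent to $\theta(0)$ for some $\theta\in\TT$.
\end{proposition}
\begin{proof}
Literals and $x\leq y$ are atoms. The formula $y<x+u$ is equivalent to $y\leq\add_u(x)$, and $x+\ell\leq y$ is equivalent to $x<\sbt_\ell\,\nxt(y)$. Strict inequalities are removed by~\eqref{eq:lt}. The first claim now follows by induction from Lemmas~\ref{lem:exists} and~\ref{lem:forall}.

An atom without variables is of the form $\theta(0)$, or $0\leq t$, which is true, or $1\leq f(0)$. Every tail $h$ of $f$ satisfies $h(0)\leq f(0)$. So $1\leq f(0)$ holds iff $h(0)>0$ for some tail $h$. By Lemma~\ref{lem:tails}, this is the disjunction of $\rise_h(0)$ over the tails $h$ of $f$. The second claim follows.
\end{proof}

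\section{Expressively complete interval logics}\label{sec:complete}

We apply Proposition~\ref{prop:QE} to parameters of one polarity in Subsection~\ref{sec:one}, and to arbitrary parameters in Subsection~\ref{sec:both}.

\subsection{Parameters of one polarity}\label{sec:one}

Assume that $\PL=\emptyset$, so that there are no steps $\sbt_\ell$.\medskip

\noindent\textbf{Window tests.} Let $g$ be a forward step, and let $\sigma=\sigma_1\cdots\sigma_r$ and $\tau=\tau_1\cdots\tau_s$ be possibly empty sequences of tests. The test $\Win_g(\sigma;\tau)$ holds at $x$ if there are positions
\[
y_r<\cdots<y_1<y_0=x=z_0<z_1<\cdots<z_s
\]
such that $\sigma_i(y_i)$ and $\tau_j(z_j)$ hold for all $i,j\geq1$, and $z_s\leq g(y_r)$. For $g=\add_u$ and the empty sequence $\sigma=\varepsilon$, this is a parametric Pnueli modality.

Let $\first$ be the test $x=0$. Let $\WW$ be the least set of tests that contains the literals and $\first$ and is closed under $\vee$, $\wedge$, $\Alw$, and the operators $\Win_g$ for forward steps $g$ over $\WW$. Let $\WF\subseteq\WW$ be defined in the same way, but without $\first$ and with $\sigma=\varepsilon$ throughout. Both sets are closed under $\Ev$, since $\Ev\theta\equiv\theta\vee\Win_{\skp_\top}(\varepsilon;\theta)$.

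\begin{lemma}\label{lem:WtoHS}
For each $\theta\in\WW$, there is a $\PHS$ formula $\hat\theta$ that holds at $[x,x]$ iff $\theta(x)$ holds. If $\theta\in\WF$, then $\hat\theta$ can be chosen in $\PAB$, with $\dm{A}_{\leq u}$ as its only kind of parameterized modality.
\end{lemma}
\begin{proof}
Literals and connectives are kept, $\first$ becomes $\bx{\Eb}\bot$, and $\Alw\theta$ becomes $\bx{A}\rt(\hat\theta)$. At an interval $[y,z]$, the condition $z\leq g(y)$ is expressed by
\[
\fit_{\nxt}\Def\bx{B}\bx{B}\bot,\qquad \fit_{\skp_\theta}\Def\bx{B}\rt(\hat\theta),\qquad \fit_{\add_u}\Def\dm{\Bb_w}_{\leq u}\top .
\]
So $\Win_g(\sigma;\tau)$ is expressed by
\[
\dm{\Eb}\bigl(\lt(\hat\sigma_1)\wedge\cdots\dm{\Eb}\bigl(\lt(\hat\sigma_r)\wedge\dm{\Bb}\bigl(\rt(\hat\tau_1)\wedge\cdots\dm{\Bb}(\rt(\hat\tau_s)\wedge\fit_g)\cdots\bigr)\bigr)\cdots\bigr).
\]
If $\sigma=\varepsilon$, put instead $\rho_0\Def\top$ and $\rho_j\Def\rt(\hat\tau_j)\wedge\dm{B}\rho_{j-1}$. We take $\dm{A}_{\leq u}\rho_s$ if $g=\add_u$, and $\dm{A}(\fit_g\wedge\rho_s)$ otherwise.
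\end{proof}

\noindent\textbf{Queries.} A \emph{query over $\TT$} is a formula $\exists Z\,\Phi$ with one free variable $x$. Here $\Phi$ is a conjunction of conditions $\theta(v)$, $v\leq v'$, $v<v'$ and $v\leq g(v')$, where $v,v'$ are variables, $\theta\in\TT$, and $g$ is a \emph{forward} step over $\TT$. It is a \emph{future query} if its order conditions imply $x\leq z$ for all $z\in Z$. The constraints $v\leq g(v')$ may overlap in any way. The next lemma shows that they can nevertheless be checked one at a time.

\begin{lemma}\label{lem:query}
Every query over $\WW$ is equivalent to a test in $\WW$. Every future query over $\WF$ is equivalent to a test in $\WF$.
\end{lemma}
\begin{proof}
We distinguish cases according to the order of the variables, and identify equal ones. So we may assume that the variables are $z_0<\cdots<z_n$ with $x=z_m$, and that $m=0$ for a future query. A constraint $z_j\leq g(z_i)$ with $j\leq i$ is true, because $g$ is forward. We are left with one test $\theta_i(z_i)$ for each $i$, and a set $C$ of triples $(i,j,g)$ with $i<j$, standing for $z_j\leq g(z_i)$.

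Let $Q_i(z)$ say that there are positions $z=z_i<\cdots<z_n$ satisfying all the conditions that involve only these variables. We call such a sequence a witness for $Q_i(z)$. The \emph{greedy sequence} from $b_i=z$ is defined by letting $b_{k+1}$ be the least position after $b_k$ that satisfies $Q_{k+1}$.

\emph{Claim. If $Q_i(z)$ holds, then the greedy sequence $b_i,\ldots,b_n$ exists and is the pointwise least witness for $Q_i(z)$.}

Any witness $(z_k)_k$ satisfies $Q_k(z_k)$ for all $k\geq i$. By induction on $k$, it follows that $b_k$ exists and $b_k\leq z_k$. Each $b_k$ satisfies $Q_k$, and hence $\theta_k$. Let $(k,j,g)\in C$ with $k\geq i$. Take a witness $(z'_k,\ldots,z'_n)$ for $Q_k(b_k)$. The same induction gives $b_j\leq z'_j$, so $b_j\leq g(b_k)$. This proves the claim.

We have $Q_n\equiv\theta_n$ and, for $i<n$,
\[
Q_i\;\equiv\;\theta_i\wedge\Win_{\skp_\top}(\varepsilon;Q_{i+1})\wedge\bigwedge_{(i,j,g)\in C}\Win_g(\varepsilon;Q_{i+1}\cdots Q_j).
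\]
The implication from left to right is clear. Suppose that the right side holds at $z$. Then $b_{i+1}$ exists, and by the claim $b_{i+1},\ldots,b_n$ is a witness for $Q_{i+1}(b_{i+1})$. For $(i,j,g)\in C$, the positions provided by $\Win_g$ are pointwise at least $b_{i+1},\ldots,b_j$, so $b_j\leq g(z)$. Hence $Q_i(z)$ holds. By induction all the $Q_i$ are in $\WW$, and they are in $\WF$ if the query is over $\WF$. A future query is equivalent to $Q_0$.

For the general case, let $Q^-_j(z)$ say that there are positions $z_0<\cdots<z_j=z$ satisfying the conditions on these variables. Starting from $a_j=z$, let $a_{k-1}$ be the greatest position before $a_k$ that satisfies $Q^-_{k-1}$. If $Q^-_j(z)$ holds, this sequence is the pointwise greatest witness, by the same argument as above. Indeed, for $(i,k,g)\in C$ with $k\leq j$, a witness $z'$ for $Q^-_k(a_k)$ has $z'_i\leq a_i$, and so $a_k\leq g(z_i')\leq g(a_i)$. Consequently $Q^-_0\equiv\theta_0$ and, for $j>0$,
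\[
Q^-_j\;\equiv\;\theta_j\wedge\Win_{\skp_\top}(Q^-_{j-1};\varepsilon)\wedge\bigwedge_{(i,j,g)\in C}\Win_g(Q^-_{j-1}\cdots Q^-_i;\varepsilon).
\]
The query implies the test
\[
Q^-_m\wedge Q_m\wedge\bigwedge_{(i,j,g)\in C,\ i<m<j}\Win_g(Q^-_{m-1}\cdots Q^-_i;\,Q_{m+1}\cdots Q_j).
\]
Conversely, assume that this test holds at $x$, and take the two greedy sequences from $a_m=b_m=x$. For $(i,j,g)\in C$ with $i<m<j$, the corresponding conjunct provides $y\leq a_i$ and $z\geq b_j$ with $z\leq g(y)$. Hence $b_j\leq g(a_i)$, and the two sequences together satisfy the query.
\end{proof}

\begin{proposition}\label{prop:windows}
Let $\PL=\emptyset$. Every $\PFO$ sentence is equivalent to $\theta(0)$ for some $\theta\in\WF$. Every $\PFO$ formula with one free variable is equivalent to a test in $\WW$.
\end{proposition}
\begin{proof}
The two remaining steps that are not forward satisfy
\begin{equation}\label{eq:back}
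\begin{aligned}
v\leq\prv(v')&\;\equiv\;\first(v)\vee v<v',\\
v\leq\lst_\theta(v')&\;\equiv\;\first(v)\vee\exists y\,(v\leq y\leq v'\wedge\theta(y)).
\end{aligned}
\end{equation}
We show that $\WF$ is closed. Let $f=g_n\cdots g_1$ be a non-empty walk over $\WF$. Then $\stay_f(x)$ holds iff there are positions $c_1,\ldots,c_n\geq x$ with $c_k\leq g_k(c_{k-1})$ for all $k$, where $c_0=x$. One direction follows from monotonicity. For the other, take the values $g_k\cdots g_1(x)$ and replace the infinite ones, from the last to the first, by large enough finite values. This is possible by continuity. The same characterization with $c_1,\ldots,c_n>x$ holds for $\rise_f(x)$.

For $\rise_f(x)$, and for $\stay_f(x)$ with $x\geq1$, the positions $c_1,\ldots,c_n$ are positive. We can therefore apply~\eqref{eq:back} without the disjuncts $\first(v)$. This yields future queries over $\WF$, which are tests of $\WF$ by Lemma~\ref{lem:query}. So $\WF$ is closed, and Proposition~\ref{prop:QE} gives the first claim.

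For the second claim, by Proposition~\ref{prop:QE} it suffices to consider one atom whose only variable, if any, is $x$. Replace $1\leq t$ by $\exists y\,\exists z\,(y<z\wedge z\leq t)$, and replace the constant $0$ by a quantified variable satisfying $\first$. Then apply~\eqref{eq:cutE} and~\eqref{eq:back}. The result is a disjunction of queries over $\WW$, and Lemma~\ref{lem:query} applies.
\end{proof}

All the constructions above are effective. Proposition~\ref{prop:windows} and Lemma~\ref{lem:WtoHS} settle the case $\PL=\emptyset$, and the case $\PU=\emptyset$ follows by duality. This proves our first main result.

\begin{theorem}\label{thm:one}
Assume that $\PL=\emptyset$ or $\PU=\emptyset$. From each $\PFO$ sentence one can compute an equivalent $\PAB$ formula whose parameterized modalities are all of the form $\dm{A}_{\leq u}$ in the first case, and $\bx{A}_{\leq\ell}$ in the second. Hence $\PFO$, $\PHS$ and $\PAB$ are equally expressive. Moreover, each $\PFO$ formula with one free variable $x$ is equivalent to a $\PHS$ formula evaluated at $[x,x]$.
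\end{theorem}

The normal form also shows that, for upward parameters, $\PLTL$ is complete up to a constant factor in the bounds. Approximations of this kind are familiar from the theory of cost functions~\cite{CKL,KVB}.

\begin{corollary}
Let $\PL=\emptyset$. For each $\PFO$ sentence $\varphi$, there are a $\PLTL$ formula $\psi$ and an integer $k\geq1$ such that $(w,\alpha)\models\varphi$ implies $(w,\alpha)\models\psi$, and $(w,\alpha)\models\psi$ implies $(w,k\alpha)\models\varphi$.
\end{corollary}
\begin{proof}
We translate the tests of $\WF$ by induction. A test $\Win_g(\varepsilon;\varepsilon)$ is true. The test $\Win_{\nxt}(\varepsilon;\tau_1\cdots\tau_s)$ is $\Next\tau_1$ for $s=1$, and is false for $s>1$. Further, $\Win_{\skp_\theta}(\varepsilon;\tau_1\tau')\equiv\theta\wedge\Next(\theta\Until(\tau_1\wedge\Win_{\skp_\theta}(\varepsilon;\tau')))$. We replace $\Win_{\add_u}(\varepsilon;\tau_1\cdots\tau_s)$ by the weaker formula $\Next\Ev_{\leq u}(\tau_1\wedge\cdots\Next\Ev_{\leq u}\tau_s)$. The latter provides a window of length at most $s(\alpha(u)+1)+1\leq(2s+1)\alpha(u)$. All the operators are monotone, so we can take $k=2s+1$ for the largest $s$ that occurs.
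\end{proof}

\subsection{Parameters of both polarities}\label{sec:both}

Now let $\PU$ and $\PL$ be arbitrary. The logic $\PD$ extends $\ABB$, in positive normal form, with the modalities
\[
\dm{X}_{\Delta\geq\ell}\quad\text{and}\quad\bx{X}_{\Delta\geq u}\qquad\text{for }X\in\{B,\Bb\},\ \ell\in\PL,\ u\in\PU .
\]
The subscript restricts the modality to the intervals whose length differs from the current length by at least the value of the parameter. In other words, the right endpoint has to move by at least that amount. These are parametric versions of modalities from~\cite{BPdiff}. The logic $\PD$ clearly translates into $\PFO$. Let $\DD$ be the set of tests $\theta$ for which some $\PD$ formula $\hat\theta$ holds at $[x,x]$ iff $\theta(x)$ holds.

\begin{lemma}\label{lem:Dclosed}
The set $\DD$ is closed.
\end{lemma}
\begin{proof}
The tests $\Ev\theta$ and $\Alw\theta$ are expressed by $\dm{A}\rt(\hat\theta)$ and $\bx{A}\rt(\hat\theta)$. For the second condition, we keep the left endpoint at $x$ and let the right endpoint follow the walk. Fix $e\in\{0,1\}$, and consider positions $x$ with $x+e\geq1$. For a walk $f$ over $\DD$, let
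\[
U_f=\{c\in\NatI: c\geq x+e\text{ and }h(c)\geq x+e\text{ for all heads $h$ of $f$}\}.
\]
This set is upward closed and does not contain $0$. By continuity, if it contains $\infty$, then it has a finite element. We construct a formula $R_f$, independent of $x$, that holds at $[x,c]$ iff $c\in U_f$.

For the empty walk, $R_\varepsilon$ is $\top$ if $e=0$ and $\dm{B}\top$ if $e=1$. Suppose that $R=R_f$ has been constructed. For each step $g$, the three properties of $U_f$ show that the following formula $g^*R$ holds at $[x,c]$ iff $g(c)\in U_f$:
\[
\begin{array}{ll}
\nxt^*R\Def\bx{\Bb}R, & \prv^*R\Def\dm{B}R,\\[3pt]
\add_u^*R\Def\bx{\Bb}_{\Delta\geq u}\dm{B}R,\qquad & \sbt_\ell^*R\Def\dm{B}_{\Delta\geq\ell}R,\\[3pt]
\multicolumn{2}{l}{\lst_\theta^*R\Def(\rt(\hat\theta)\wedge R)\vee\dm{B}(\rt(\hat\theta)\wedge R),}\\[3pt]
\multicolumn{2}{l}{\skp_\theta^*R\Def\dm{\Bb}R\wedge(\rt(\hat\theta)\vee R)\wedge\bx{\Bb}(\rt(\hat\theta)\vee R).}
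\end{array}
\]
For example, $\skp_\theta(c)\in U_f$ iff $U_f$ is non-empty and contains every position $\geq c$ at which $\theta$ fails. We put $R_{fg}\Def R_\varepsilon\wedge g^*R_f$.

With $e=0$, the formula $R_f$ expresses $\stay_f(x)$ at $[x,x]$ for all $x\geq1$. With $e=1$, the formula $g^*R_f$ expresses $\rise_{fg}(x)$ at $[x,x]$ for all $x$.
\end{proof}

The next lemma adapts the alternating color technique of~\cite{KPV}.

\begin{lemma}\label{lem:color}
Satisfiability and model checking for $\PD$ reduce in polynomial time to the same problems for $\PABB$.
\end{lemma}
\begin{proof}
Let $\varphi$ be a $\PD$ formula. By monotonicity, we may set the downward parameters to $1$, which turns $\dm{X}_{\Delta\geq\ell}$ into $\dm{X}$, and we may identify all the upward parameters with a single $u$. A valuation is then a number $k$.

A \emph{coloring} of $w$ adds arbitrary truth values for a fresh proposition $q$. Its \emph{blocks} are the maximal stretches on which $q$ is constant. It is \emph{$k$-tight} if some interval of length at most $k$ has $q$ at both endpoints but not throughout. Let $\varphi^q$ be the $\ABB$ formula obtained from $\varphi$ by replacing, recursively, each $\bx{X}_{\Delta\geq u}\psi$ with
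\[
\bx{X}\bigl(\rt(q)\to\bx{X}\bigl(\rt(\neg q)\to\bx{X}(\rt(q)\to\bx{X}\psi^q)\bigr)\bigr).
\]
This formula quantifies over the moves of the right endpoint that pass over three positions colored $q,\neg q,q$. In a coloring that is not $k$-tight, every such move has size at least $k$. If all blocks have length at most $k$, then every move of size at least $3k+2$ is of this kind, because the positions it passes over meet four blocks. By induction on $\varphi$, for each coloring $w'$ of $w$:
\begin{enumerate}
\item if $(w,k)\models\varphi$ and $w'$ is not $k$-tight, then $w'$ satisfies $\varphi^q$;
\item if $w'$ satisfies $\varphi^q$ and its blocks have length at most $k$, then $(w,3k+2)\models\varphi$.
\end{enumerate}
A coloring whose blocks all have length exactly $k$ is not $k$-tight. It follows that $\varphi$ is satisfiable iff
\[
\varphi^q\wedge\bx{A}\bigl(\dm{A}_{\leq u}\rt(q)\wedge\dm{A}_{\leq u}\rt(\neg q)\bigr)
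\]
is satisfiable, since the second conjunct says that all blocks are shorter than $u$.

For model checking, let $\Ku$ be the given Kripke structure. Let $\Ku'$ be the structure, with twice as many states, whose traces are the colorings of the traces of $\Ku$ with $q$ false at $0$. Put
\[
\varphi'\Def\varphi^q\vee\dm{A}\bigl(\rt(q)\wedge\dm{A}_{\leq u}(\neg q\wedge\rt(q))\bigr).
\]
The second disjunct says that the coloring is $u$-tight. If all traces of $\Ku$ satisfy $\varphi$ under $k$, then by (1) all traces of $\Ku'$ satisfy $\varphi'$ under $k$. Conversely, if all traces of $\Ku'$ satisfy $\varphi'$ under $k$, then those with blocks of length exactly $k$ satisfy $\varphi^q$. By (2), all traces of $\Ku$ satisfy $\varphi$ under $3k+2$.
\end{proof}

Combining Proposition~\ref{prop:QE} with Lemmas~\ref{lem:Dclosed} and~\ref{lem:color}, and with the bounds recalled in Section~\ref{sec:prelim}, we get a completeness theorem with no assumption on $\PU$ and $\PL$ other than disjointness.

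\begin{theorem}\label{thm:both}
From each $\PFO$ sentence one can compute an equivalent $\PD$ formula, so the two logics are equally expressive. Satisfiability and model checking for $\PD$ are \textsc{Expspace}-complete.
\end{theorem}

Satisfiability of $\FO$ over words is non-elementary~\cite{Stockmeyer}. So no translation as in Theorems~\ref{thm:one} and~\ref{thm:both} can run in elementary time.

\section{Expressively incomplete logics}\label{sec:incomplete}

We now show that intervals cannot be replaced by points in Theorems~\ref{thm:one} and~\ref{thm:both}, and that the assumption on polarities in Theorem~\ref{thm:one} is necessary. Both proofs use the same traces. Fix $p\in\Prop$. For $m\geq2$ and $N\geq0$, let
\[
\nu=\{p\}\,\emptyset^{m-1},\qquad w=\nu^\omega,\qquad w_N=\nu^{N+1}\,\emptyset\,\nu^\omega .
\]
Thus $w_N$ is obtained from $w$ by lengthening, by one letter, the run of empty letters that follows position $Nm$.

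\subsection{Point-based logics}

A \emph{finite point-based logic} is given by finitely many $\PFO$ formulas $\mu(x)$, called \emph{modalities}, which may use additional propositions as placeholders. Its formulas are built from $\Prop$ by the Boolean connectives and by substituting formulas for the placeholders of a modality. We allow unrestricted negation, which only makes the result stronger. For example, $\PLTL$ and its extension with past modalities are contained in finite point-based logics.

For $k\geq1$, let $\mathsf{L}_k$ be the logic with all the Boolean connectives, the modalities $\Next$ and $\Yest$ (next and previous), the non-strict modalities $\Until$ and $\Since$ (until and since), and the operators $\Win_{\add_u}(\sigma;\tau)$ with at most $k$ arguments in total. Let
\[
\chi_k\Def\Alw\bigl(\neg p\vee\Win_{\add_u}(\varepsilon;\underbrace{p\cdots p}_{k+1})\bigr).
\]
This says that each occurrence of $p$ starts an interval of length at most $u$ with $k+1$ further occurrences. By Lemma~\ref{lem:WtoHS}, $\chi_k$ is expressible in $\PAB$.

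\begin{lemma}\label{lem:hierarchy}
No formula of $\mathsf{L}_k$ is equivalent to $\chi_k$ at position $0$.
\end{lemma}
\begin{proof}
Let $\psi\in\mathsf{L}_k$ have at most $n$ nested occurrences of $\Next$ and $\Yest$. Choose an even $m\geq\max(k,2n+4)$, and let $\alpha(u)=(k+1)m+1$. Under this valuation, $w$ satisfies $\chi_k$ and no $w_N$ does. Note that $w_N$ arises from $w$ by duplicating position $e_N=Nm+m/2$.

Let $\theta$ be a subformula of $\psi$ with $j$ nested occurrences of $\Next$ and $\Yest$. We prove by induction that
\begin{itemize}
\item[(a)] the sequence of truth values of $\theta$ along $w$ is ultimately periodic with period $m$, and for all large $N$ it is constant on $[Nm+1+j,\,Nm+m-1-j]$;
\item[(b)] for all large $N$, its sequence along $w_N$ arises from its sequence along $w$ by duplicating position $e_N$.
\end{itemize}
By (b), $\psi$ has the same value at position $0$ of $w$ and of $w_N$ for large $N$, which proves the lemma.

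Propositions and Boolean connectives are immediate. The modalities $\Until$ and $\Since$ commute with the duplication of a position, preserve ultimate periodicity with period $m$, and are constant on every stretch on which both arguments are constant. The modalities $\Next$ and $\Yest$ shift the sequence by one position, which gives (a). For large $N$ their argument is constant on $[e_N-1,e_N+1]$, which gives (b).

Finally, let $\theta=\Win_{\add_u}(\sigma;\tau)$. Its value at a position depends only on the values of its arguments within distance $\alpha(u)$. We distinguish two cases. In both, $x_0$ is a position that does not depend on $N$, and $N$ is large.
\begin{itemize}
\item Some argument is eventually false along $w$. Then $\theta$ is false from some $x_0$ on, along both $w$ and $w_N$.
\item Otherwise, by (a) and (b), from some point on each argument holds at least once in any $m+1$ consecutive positions of either trace. Since $k(m+1)+1\leq\alpha(u)$, the formula $\theta$ is true from some $x_0$ on, along both traces.
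\end{itemize}
When $e_N>x_0+\alpha(u)$, the values of $\theta$ before $x_0$ also agree on the two traces. So the two sequences are equal, and constant from $x_0$ on. This gives (a) and (b).
\end{proof}

\begin{theorem}\label{thm:points}
Assume that $\PU\cup\PL\neq\emptyset$. For each finite point-based logic, some $\PAB$ formula with one parameter is equivalent to no formula of that logic. Hence no finite point-based logic is expressively complete, and $\PAB$ is strictly more expressive than $\PLTL$.
\end{theorem}
\begin{proof}
The logic is closed under negation, so by duality we may assume that there is $u\in\PU$. Consider only the valuations that give the value $1$ to all other parameters. Each modality then becomes a $\PFO$ formula whose only parameter is $u$. By Proposition~\ref{prop:windows}, applied with the placeholders as propositions, it is equivalent to a test in $\WW$. Let $k\geq1$ bound the number of arguments of the operators $\Win_{\add_u}$ in these finitely many tests. All the other operators of $\WW$ are $\FO$-definable without parameters, so they are expressible by $\Next,\Yest,\Until,\Since$~\cite{Kamp}. Therefore, under the valuations considered, each formula of the logic is equivalent to a formula of $\mathsf{L}_k$. By Lemma~\ref{lem:hierarchy}, none is equivalent to $\chi_k$.
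\end{proof}

For $\PLTL$ one can take $k=1$, since $\Ev_{\leq u}\theta\equiv\theta\vee\Next\theta\vee\Next\Win_{\add_u}(\varepsilon;\theta)$. So $\PLTL$ cannot say that every $p$ starts an interval of length at most $u$ containing two more occurrences of $p$.

\subsection{$\PHS$ with parameters of both polarities}

Let $u\in\PU$ and $\ell\in\PL$, and consider the $\PFO$ sentence
\[
\xi\Def\exists x\,\exists y\,\exists z\,\bigl(p(x)\wedge p(y)\wedge x+\ell\leq y\wedge z<x+u\wedge y<z+u\bigr).
\]
It says that there are two occurrences of $p$ whose distance is at least $\ell$ and at most $2u-2$.

\begin{lemma}\label{lem:xi}
No $\PHS$ formula is equivalent to $\xi$.
\end{lemma}
\begin{proof}
Suppose that $\varphi$ is such a formula. We give the value $1$ to all other parameters, and we write $u$ and $\ell$ also for their values.

Introduce two interval predicates $\Short$ and $\Long$. In their \emph{exact} interpretation they mean $|I|\leq u$ and $|I|>\ell$. All the modalities of $\HS$ are definable, positively in their argument, from those for $B,\Bb,E,\Eb$~\cite{Venema}. Using also~\eqref{eq:strict}, we may assume that $\varphi$ is built from literals, $\top$, $\bot$, $\Short$ and $\Long$ by $\vee$, $\wedge$ and the unparameterized modalities for these four relations. In particular, enlarging the interpretations of $\Short$ and $\Long$ preserves the truth of $\varphi$. Let $n\geq1$ bound the modal depth of $\varphi$. Let $r$ be the quantifier rank of its first-order translation, in which $\Short$ and $\Long$ are binary relation symbols.

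Choose an odd $m>2^r$ and put $d=4m$. Choose $u\geq100n^2d$ with $2u-2\equiv1\pmod m$, and put $\ell=2u-2$. Choose $N$ such that $e\Def Nm\geq100nu$. The sentence $\xi$ now asks for two occurrences of $p$ at distance exactly $\ell$. It is false in $w$, and it is true in $w_N$, where $p$ holds at $e$ and $e+\ell$. So $w_N$ satisfies $\varphi$. We obtain a contradiction by showing, in two stages, that $w$ satisfies $\varphi$.\medskip

\noindent\emph{Stage 1: removing the extra position.} For an interval $I=[x,y]$ of $w$ or $w_N$, let $\beta(I)$ be the number of positions $z$ with $x<z\leq y$ at which $p$ holds. Then $|I|$ and $m\beta(I)$ differ by at most $2m$. We define two more interpretations of the predicates. Both agree with the exact one on the intervals that end before $e$. On the other intervals they are as follows:
\[
\begin{array}{l|ll}
 & \Short & \Long\\ \hline
\text{coarse} & m\beta(I)\leq u+2m\quad & m\beta(I)>\ell-2m\\
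\text{relaxed} & |I|\leq u+d & |I|>\ell-d
\end{array}
\]
The exact interpretation is contained in the coarse one, and the coarse one in the relaxed one. So $w_N$ satisfies $\varphi$ in the coarse interpretation.

The traces $w$ and $w_N$ differ only in the run of empty letters after $e$, which has length $m-1$ in one and $m$ in the other. The coarse predicates do not depend on where an endpoint lies within this run. Finite linear orders with at least $2^r$ elements are equivalent in the $r$-round Ehrenfeucht--Fra\"{\i}ss\'e game~\cite{Libkin}. Using a winning strategy on the two runs, and corresponding positions elsewhere, Duplicator wins the $r$-round game on the two coarse structures. Hence $w$ satisfies $\varphi$ in the coarse interpretation, and therefore in the relaxed one.\medskip

\noindent\emph{Stage 2: from the relaxed to the exact interpretation.} We use the standard $n$-round game for modal formulas, played on two intervals $I$ and $I'$ of $w$ that are initially $[0,0]$. In each round, Spoiler moves one endpoint of one of the intervals. Duplicator has to move the same endpoint of the other interval in the same direction. Both moves must produce intervals. Duplicator wins if, at all times, $I$ and $I'$ satisfy the same propositions, and each of $\Short$ and $\Long$ that holds at $I$ in the relaxed interpretation holds at $I'$ in the exact one. By induction on formulas, a winning strategy for Duplicator shows that $w$ satisfies $\varphi$ in the exact interpretation.

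Duplicator keeps the pair in the form $I=[x,y]$, $I'=[x+ad,\,y+bd]$, for integer \emph{offsets} $a$ and $b$ that are initially $0$. A move of Spoiler is \emph{small} if the endpoint moves by at most $2nd$. In this case Duplicator copies the displacement and keeps the offsets. Otherwise the move is \emph{large}. Let $J$ be the interval that Spoiler has produced. Duplicator keeps the offset of the unmoved endpoint, and sets the offset of the moved endpoint by the first rule that applies:
\begin{itemize}
\item[(R1)] if $|J|\geq3u$, it becomes $0$;
\item[(R2)] if $J$ ends at or before $e/2$ and the other offset is $0$, it becomes $0$;
\item[(R3)] it is chosen so that $b-a=0$ if $|J|<u/2$, so that $b-a=-1$ if $u/2\leq|J|<3u/2$, and so that $b-a=1$ if $3u/2\leq|J|<3u$.
\end{itemize}

After $i$ rounds we have $|a|,|b|\leq i$. So an offset changes by less than $2n$ in one round, and Duplicator's answer to a large move has the correct direction.

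Moreover, after $i$ rounds an endpoint with a non-zero offset is at least $e/2-4ui$ in both intervals. Small moves, (R1) and (R2) clearly preserve this. If (R3) is used in round $i$, then $|J|<3u$, and some endpoint of $J$ is at least $e/2-4u(i-1)$ because (R2) does not apply. Duplicator's answer lies within $nd\leq u$ of the moved endpoint of $J$, so the bound holds again. In particular, Duplicator never moves to a negative position.

It remains to check the winning condition at an arbitrary moment. If no large move has been made, then $I=I'$ ends before $e$, where the two interpretations agree. Otherwise, let $J$ be the interval produced by the last large move. The endpoints and the lengths of $I$ and $I'$ differ from those of $J$ by at most $2nd+2n^2d<u/10$. We consider the rule that was applied to $J$.
\begin{itemize}
\item (R1): both lengths exceed $2.9u$. So $I$ is not $\Short$, and $I'$ is $\Long$.
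\item (R2): again $I=I'$ ends before $e$.
\item (R3) with $b-a=0$: we have $|I|=|I'|<0.6u$. So $I$ is not $\Long$, and $I'$ is $\Short$.
\item (R3) with $b-a=-1$: we have $|I|<1.6u$ and $|I'|=|I|-d$. So $I$ is not $\Long$, and if $I$ is $\Short$, then so is $I'$.
\item (R3) with $b-a=1$: we have $|I|>1.4u$ and $|I'|=|I|+d$. So $I$ is not $\Short$, and if $I$ is $\Long$, then so is $I'$.
\end{itemize}
In every case, either $a=b$ or both lengths exceed $0.4u$. Hence Duplicator's answers are intervals. Also, $I$ and $I'$ satisfy the same propositions, because $d$ is a multiple of the period of $w$ and no proposition holds on an interval of length greater than $1$. So Duplicator wins, which gives the contradiction.
\end{proof}

Together with Theorem~\ref{thm:one}, Lemma~\ref{lem:xi} determines exactly when $\PHS$ satisfies a Kamp theorem.

\begin{theorem}\label{thm:mixed}
$\PHS$ is expressively complete if and only if $\PU=\emptyset$ or $\PL=\emptyset$.
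\end{theorem}

\section{Conclusion}

We have compared parametric temporal logics over infinite words with their first-order counterpart $\PFO$, under equivalence for all valuations. With parameters of one polarity, $\PHS$ is expressively complete and collapses to $\PAB$. With both polarities it is incomplete, and completeness is achieved by $\PD$, at the same complexity as $\PABB$. In the presence of a parameter, no finite set of $\PFO$-definable point modalities is sufficient, so $\PLTL$ is strictly weaker than these interval logics.

Two questions about mixed polarities remain open. The first is to find a natural fragment of $\PFO$ that corresponds to $\PHS$. The second is whether $\PHS$ becomes complete when its bounds may be linear expressions in the parameters that respect the polarities. The sentence $\xi$ is expressible in that extension, so a separation would need a different example.

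\end{document}
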